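\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\paragraph}[1]{\medskip\noindent\emph{#1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Kinf}{\mathcal{K}_{\inf}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\UK}{U^{\mathrm{KL}}}
\newcommand{\UM}{U^{\mathrm{M}}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hnu}{\widehat{\nu}}
\newcommand{\ms}{\mu^\star}

\title{Bi-Optimality of KL-UCB-Switch: \\ A Short Proof, With or Without the Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$--armed stochastic bandits with arbitrary reward distributions over $[0,1]$.
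\citet{GHMS} showed that their strategy KL-UCB-Switch has a worst-case regret of order
$\sqrt{KT}$ and also attains the optimal distribution-dependent constant in front of $\ln T$,
with a second-order term $-\ln\ln T$ when the horizon $T$ is known. We give a short,
self-contained proof of these results, for both the known-horizon and the anytime versions of
the strategy. The main step is to show that when the KL-UCB index of an optimal arm is too low,
one of a geometric family of supermartingales crosses a level that does not depend on the number
of observations; Ville's inequality then applies. The proof lowers the distribution-free
constants from $23$ and $44$ to $10$ and $16$, and the anytime remainder term from
$(\ln T)^{6/7}$ to $\sqrt{\ln T}$. It also shows that the switch to MOSS indices may be delayed
at will, or dropped.
\end{abstract}

\noindent\textbf{Keywords:} $K$--armed stochastic bandits, index policies, minimax optimality,
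asymptotic optimality, non-negative martingales

\section{Introduction, Earlier Work, and Contributions}

In a stochastic bandit problem, a player repeatedly chooses one of $K$ unknown distributions and
collects a reward drawn from it. The regret after $T$ rounds can be judged in two ways. On a
fixed problem, it must grow at least like $\ln T$, with a constant identified by \citet{LR85}
and \citet{BK96}. In the worst case over all problems, it must be of order at least $\sqrt{KT}$
when $T \geq K$ \citep{ACFS02}. A strategy that matches both lower bounds is called bi-optimal.
This article simplifies the proof that KL-UCB-Switch is bi-optimal in the model of all
distributions over $[0,1]$.

\subsection{Earlier Work}

\paragraph{Strategies that are optimal in one sense.}
The rate $\sqrt{KT}$ is achieved by MOSS \citep{AB09}, whose exploration level decreases with the
number of pulls of an arm, as in \citet{Lai87}. The optimal constant for bounded rewards is
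achieved by the strategies of \citet{HT10,HT15}, the second of which also has a $-\ln\ln T$
term. \citet{CGMMS13} obtained this constant for KL-UCB with finitely supported rewards.

\paragraph{Bi-optimal strategies.}
\citet{MG17} treated one-dimensional exponential families, and \citet{Lat18} Gaussian rewards.
The non-parametric result is due to \citet{GHMS}, and theirs is the only proof of it that we
know. It combines a peeling analysis of MOSS with two regularity estimates, a deviation
inequality, and a concentration inequality for the divergence $\Kinf$ defined below. The
$-\ln\ln T$ term requires a further, separate argument. Their deviation inequality for $n$
observations carries a factor of order $n$, and this is why their strategy abandons the KL-UCB
index for the MOSS index after $(T/K)^{1/5}$ pulls.

\paragraph{Martingales and $\Kinf$.}
The variational formula of \citet{HT10,HT15} expresses the empirical $\Kinf$ through the product
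martingales now familiar from testing by betting \citep{WR24}. Mixing these martingales gives
deviation bounds that are uniform in $n$, still with polynomial factors \citep{AKJ21,OJ24}.
For a fixed $n$, \citet{MRSWW26} recently removed the factor altogether, by means of
demi-supermartingales. We use the same product martingales but do not need that sharp inequality.

\subsection{Contributions and Organization of the Article}

Section~\ref{sec:results} states the four theorems of \citet{GHMS}, in a somewhat stronger form.
Section~\ref{sec:tools} gathers three lemmas that are essentially known. The new argument is in
Section~\ref{sec:deficit}: it bounds, in about a page, the largest amount by which the KL-UCB
index of an optimal arm ever falls below its mean. Section~\ref{sec:free} deduces the two
distribution-free bounds. Section~\ref{sec:dep} deduces one finite-time inequality that contains
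both distribution-dependent bounds. Section~\ref{sec:reflections} compares the two proofs, and
the appendix proves the variational formula. Only textbook inequalities are used without proof.

\section{Setting and Statement of the Results}
\label{sec:results}

A bandit problem consists of $K \geq 2$ distributions $\nu_1,\ldots,\nu_K$ over $[0,1]$, with
means $\mu_1,\ldots,\mu_K$. We fix an arm $a^\star$ with the largest mean $\ms$ and set
$\Delta_a = \ms - \mu_a$. The arm pulled at round $t$ is $A_t$, the number of pulls of arm $a$ in
the first $t$ rounds is $N_a(t)$, and the regret is
\[
R_T = \sum_{t=1}^T \E\bigl[\Delta_{A_t}\bigr] = \sum_{a=1}^K \Delta_a \, \E\bigl[N_a(T)\bigr]\,.
\]
As usual \citep[Section~4.6]{LS20}, we draw all rewards in advance: the $n$--th pull of arm $a$
returns $X_{a,n} \sim \nu_a$, and the $X_{a,n}$ are independent. We write $\hnu_{a,n}$ and
$\hmu_{a,n}$ for the empirical distribution and the empirical mean of $X_{a,1},\ldots,X_{a,n}$.
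With $\KL$ the Kullback-Leibler divergence and $\inf\emptyset = +\infty$, let
\[
\Kinf(\nu,m) = \inf\bigl\{ \KL(\nu,\nu') : \ \nu' \text{ is a distribution over $[0,1]$ with mean} > m \bigr\}\,.
\]
This quantity is non-decreasing in $m$ and vanishes at $m=0$. The distribution-dependent lower
bound mentioned above reads $\liminf \E[N_a(T)]/\ln T \geq 1/\Kinf(\nu_a,\ms)$ when $\Delta_a>0$.

\subsection{The Strategy}

Let $\ln_+ = \max\{\ln,0\}$. The two versions of KL-UCB-Switch differ by an exploration function
$\psi$ and a non-decreasing sequence $(\tau_t)_{t \geq 1}$:
\[
\begin{array}{lll}
\text{known horizon:} & \psi(u) = \ln_+ u\,, & \tau_t = T/K\,; \\[3pt]
\text{anytime:} & \psi(u) = \ln_+\bigl(u(1+\ln_+^2 u)\bigr)\,, \quad & \tau_t = t/K\,.
\end{array}
\]
For $\tau>0$, the KL-UCB index and the MOSS index of arm $a$ after $n$ pulls are
\begin{align*}
\UK_{a,n}(\tau) & = \sup\bigl\{ m \in [0,1] : \ n\,\Kinf(\hnu_{a,n},m) \leq \psi(\tau/n) \bigr\}\,, \\
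\UM_{a,n}(\tau) & = \hmu_{a,n} + \sqrt{\psi(\tau/n)/(2n)}\,.
\end{align*}
The strategy starts by pulling every arm once. After round $t \geq K$, an arm $a$ with
$N_a(t)=n$ receives the index $\UK_{a,n}(\tau_t)$ if $n \leq f(\tau_t)$, and the index
$\UM_{a,n}(\tau_t)$ otherwise. Then $A_{t+1}$ is any arm with the largest index.

\citet{GHMS} use the threshold $f(\tau) = \lfloor \tau^{1/5} \rfloor$. \emph{The results below
hold for every threshold function $f(\tau) \geq \lfloor \tau^{1/5} \rfloor$}, including
$f \equiv +\infty$, for which no switch occurs.

By Pinsker's inequality, the divergence between two distributions over $[0,1]$ is at least twice
the squared difference of their means. Hence $\Kinf(\nu_a,\ms) \geq 2\Delta_a^2$, and
\begin{equation}
\label{eq:order}
\UK_{a,n}(\tau) \leq \UM_{a,n}(\tau)\,.
\end{equation}
In both versions, $\psi$ is non-decreasing and satisfies
\begin{equation}
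\label{eq:psi}
\ln_+ \leq \psi \leq 2\ln_+
\qquad \text{and} \qquad
\sum_{t=1}^T \e^{-\psi(\tau_t/n)} \leq 3Kn \quad \text{for all } n \geq 1\,.
\end{equation}
The first property follows from $1+v^2 \leq \e^v$ for $v \geq 0$. The sum is at most $Kn$ for a
known horizon, and at most $Kn \int_0^\infty \e^{-\psi(u)} \dd u = Kn(1+\pi/2)$ in the anytime
version.

\subsection{Regret Bounds for a Known Horizon $T$}

\begin{theorem}[Distribution-free bound]
\label{th:free}
For all $T \geq 1$ and all bandit problems over $[0,1]$, the known-horizon version satisfies
$R_T \leq (K-1) + 10\sqrt{KT}$.
\end{theorem}

\begin{theorem}[Distribution-dependent bound]
\label{th:dep}
For all bandit problems over $[0,1]$ with $\ms \in (0,1)$ and all arms $a$ with $\Delta_a>0$, the
known-horizon version satisfies
\[
\E\bigl[N_a(T)\bigr] \leq \frac{\ln T - \ln\ln T}{\Kinf(\nu_a,\ms)} + O(1)\,.
\]
\end{theorem}

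\subsection{Regret Bounds for the Anytime Version}

\begin{theorem}[Anytime distribution-free bound]
\label{th:freeany}
For all $T \geq 1$ and all bandit problems over $[0,1]$, the anytime version satisfies
$R_T \leq (K-1) + 16\sqrt{KT}$.
\end{theorem}

\begin{theorem}[Anytime distribution-dependent bound]
\label{th:depany}
For all bandit problems over $[0,1]$ and all arms $a$ with $\Delta_a>0$, the anytime version
satisfies
\[
\E\bigl[N_a(T)\bigr] \leq \frac{\ln T}{\Kinf(\nu_a,\ms)} + O\bigl(\sqrt{\ln T}\bigr)\,.
\]
\end{theorem}

The $O(\,\cdot\,)$ terms refer to $T \to \infty$ on a fixed problem. Section~\ref{sec:dep} gives
explicit bounds valid for all $T \geq 1$. The original statements have $23$, $44$, and
$(\ln T)^{6/7}$ in place of $10$, $16$, and $\sqrt{\ln T}$.

\section{Tools (Essentially) Known from the Literature}
\label{sec:tools}

Hoeffding's lemma states that $\E[\e^{s(X-\E[X])}] \leq \e^{s^2/8}$ for $X \in [0,1]$ and
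$s \in \mathbb{R}$. It gives Hoeffding's inequality,
$\P[\hmu_{a,n} \geq \mu_a + x] \leq \e^{-2nx^2}$ for $x \geq 0$. Ville's inequality states that
a non-negative supermartingale started at $1$ ever reaches the level $y>0$ with probability at
most $1/y$.

\subsection{The Variational Formula for $\Kinf$}

The next lemma is due to \citet{HT10,HT15}. It is proved in Appendix~\ref{sec:var}.

\begin{lemma}
\label{lm:var}
Let $X$ have distribution $\nu$ over $[0,1]$, and let $m \in (0,1)$. Then
\[
\Kinf(\nu,m) = \max_{0 \leq \lambda \leq 1/(1-m)} \E\bigl[ \ln\bigl(1+\lambda(m-X)\bigr) \bigr]\,,
\]
and any maximizer $\lambda^\star$ satisfies $\E\bigl[ 1/\bigl(1+\lambda^\star(m-X)\bigr) \bigr] \leq 1$.
\end{lemma}

Let $0 \leq x < \mu < 1$. The map $\lambda \mapsto \lambda' = \lambda/(1+\lambda x)$ sends
$[0,\,1/(1-\mu)]$ onto $[0,\,1/(1-\mu+x)]$, and
$1+\lambda'(\mu-x-X) = \bigl(1+\lambda(\mu-X)\bigr)/(1+\lambda x)$. The formula at $m = \mu-x$
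may therefore be written
\begin{equation}
\label{eq:shift}
\Kinf(\nu,\mu-x) = \max_{0 \leq \lambda \leq 1/(1-\mu)}
\Bigl\{ \E\bigl[ \ln\bigl(1+\lambda(\mu-X)\bigr) \bigr] - \ln(1+\lambda x) \Bigr\}\,.
\end{equation}
Since $\ln(1+\lambda x) \leq x/(1-\mu)$, we get in particular
\begin{equation}
\label{eq:reg}
\Kinf(\nu,\mu-x) \geq \Kinf(\nu,\mu) - \frac{x}{1-\mu}\,,
\end{equation}
so that $\Kinf(\nu,\,\cdot\,)$ is left-continuous on $(0,1)$.

\subsection{Product Martingales}

Let $X_1,X_2,\ldots$ be i.i.d.\ in $[0,1]$ with mean $\mu<1$. For each
$\lambda \in [0,\,1/(1-\mu)]$,
\begin{equation}
\label{eq:M}
M_n(\lambda) = \prod_{i=1}^n \bigl(1+\lambda(\mu-X_i)\bigr)
\end{equation}
is a non-negative martingale started at $1$. The following bound is familiar from universal
portfolios \citep{CO96}; the expansion in its proof is also used by \citet{MRSWW26}.

\begin{lemma}
\label{lm:cover}
For all $n \geq 1$, we have $\E\bigl[\max_\lambda M_n(\lambda)\bigr] \leq n+1$.
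\end{lemma}

\begin{proof}
Set $p = \lambda(1-\mu) \in [0,1]$ and $Y_i = (1-X_i)/(1-\mu) \geq 0$. Binomial probabilities are
at most $1$, so that, summing over the subsets $I$ of $\{1,\ldots,n\}$,
\[
M_n(\lambda) = \prod_{i=1}^n (1-p+pY_i)
= \sum_I p^{|I|}(1-p)^{n-|I|} \prod_{i \in I} Y_i
\leq \sum_I \binom{n}{|I|}^{-1} \prod_{i \in I} Y_i\,.
\]
The right-hand side is free of $\lambda$, and its expectation is $n+1$ since $\E[Y_i]=1$.
\end{proof}

\subsection{Time Spent by a Random Walk Below a Level}

Bounds of the following kind are classical in renewal theory. Their use to obtain a $-\ln\ln T$
term goes back to \citet{HT15}. A potential function replaces here their analysis of a hitting
time and of the returns that follow it.

\begin{lemma}
\label{lm:walk}
Let $S_n = Z_1+\cdots+Z_n$, where the $Z_i$ are i.i.d.\ with $Z_1 \leq \alpha$, $\E[Z_1]>0$, and
$\E[\e^{-Z_1}] \leq 1$. Then, for all $b \geq 0$,
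\[
\sum_{n \geq 0} \P[S_n \leq b] \leq \frac{b+\alpha+1}{\E[Z_1]}\,.
\]
\end{lemma}

\begin{proof}
Let $c = b+\alpha$, and let $h(s) = s$ for $s \leq c$ and $h(s) = c+1-\e^{c-s}$ for $s>c$. The
function $u \mapsto h(-\ln u)$ is convex and decreasing, as it is $-\ln u$ continued by its
tangent to the left of $\e^{-c}$. Jensen's inequality and $\E[\e^{-Z_1}] \leq 1$ thus give
$\E[h(s+Z_1)] \geq h(s)$ for all $s$. When $s \leq b$, we have $s+Z_1 \leq c$, hence
$\E[h(s+Z_1)] = h(s)+\E[Z_1]$. Therefore,
\[
\E\bigl[h(S_{n+1})\bigr] - \E\bigl[h(S_n)\bigr] \geq \E[Z_1] \; \P[S_n \leq b]\,.
\]
We sum over $n$ and use $h(0)=0$ and $h \leq c+1$.
\end{proof}

\section{Left Deviations of the Index of an Optimal Arm}
\label{sec:deficit}

The optimal arm enters the analysis only through its \emph{deficit}
\[
D(\tau) = \sup_{n \geq 1} \, \bigl( \ms - \UK_{a^\star,n}(\tau) \bigr)^+\,,
\]
which is non-increasing in $\tau$ and depends only on the rewards of $a^\star$. The analogous
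variable is standard in the analysis of MOSS \citep[Chapter~9]{LS20}. By~\eqref{eq:order},
whichever index is used for $a^\star$, we have for all $t \geq K$:
\begin{equation}
\label{eq:pull}
\text{the arm pulled at round $t+1$ has an index of at least } \ms - D(\tau_t)\,.
\end{equation}

\begin{proposition}
\label{prop:deficit}
For all $\tau>0$ and $x>0$,
\begin{equation}
\label{eq:D1}
\P\bigl[D(\tau)>x\bigr] \leq \biggl( \frac{2}{x\sqrt{\tau}} \biggr)^{\!3/2},
\qquad \text{and consequently} \qquad
\E\bigl[D(\tau)\bigr] \leq \frac{6}{\sqrt{\tau}}\,.
\end{equation}
If $x \leq 1/2$, then also
\begin{equation}
\label{eq:D2}
\P\bigl[D(\tau)>x\bigr] \leq \sum_{n \geq 1} (n+2) \, \e^{-2nx^2} \, \e^{-\psi(\tau/n)}\,.
\end{equation}
\end{proposition}

\begin{proof}
We always have $D(\tau) \leq \ms$, and $D(\tau)=0$ when $\ms=1$. We may thus assume
$0<x<\ms<1$. We drop the subscript $a^\star$ and write $\mu = \ms$ and $\ell_n = \psi(\tau/n)$.
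Let $M_n(\lambda)$ be the martingales~\eqref{eq:M} built on the rewards of $a^\star$, and let
\[
H_n = \exp\bigl( 4xn(\mu-\hmu_n) - 2nx^2 \bigr)\,,
\]
which is a supermartingale started at $1$ by Hoeffding's lemma.

\paragraph{Part 1: A dichotomy.}
We claim that if $D(\tau)>x$, then for some $n \geq 1$,
\begin{equation}
\label{eq:dicho}
H_n \geq \e^{\ell_n+2nx^2}
\qquad \text{or} \qquad
M_n(\lambda) \geq \e^{\ell_n}(1+\lambda x)^n \ \text{ for some } \lambda \in \Bigl[4x,\,\frac{1}{1-\mu}\Bigr]\,.
\end{equation}
Indeed, $\UK_n(\tau) < \mu-x$ for some $n$, so that $n\,\Kinf(\hnu_n,\mu-x) > \ell_n$.
By~\eqref{eq:shift}, there is a $\lambda \in (0,\,1/(1-\mu)]$ with
$M_n(\lambda) > \e^{\ell_n}(1+\lambda x)^n$. If $\lambda \geq 4x$, we are done. Otherwise, by the
inequality of arithmetic and geometric means,
\[
1+\lambda(\mu-\hmu_n) \geq M_n(\lambda)^{1/n} \geq \e^{\ell_n/n}(1+\lambda x) \geq 1+\lambda x+\ell_n/n\,.
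\]
Thus $\lambda n(\mu-\hmu_n-x) \geq \ell_n \geq 0$. This remains true when $\lambda$ is increased
to $4x$, and it then reads $\ln H_n \geq \ell_n+2nx^2$.

\paragraph{Part 2: Proof of~\eqref{eq:D1}.}
Set $y = 4\tau x^2$. The claimed tail bound equals $8y^{-3/4}$, so we may assume $y \geq 1$. We
have $\e^{\ell_n} \geq \tau/n$, while $\e^{2nx^2} \geq 4nx^2$ and
$(1+\lambda x)^n \geq n\lambda x$. The factors $n$ cancel, and~\eqref{eq:dicho} yields
\begin{equation}
\label{eq:cancel}
H_n \geq y \qquad \text{or} \qquad M_n(\lambda) \geq \tau\lambda x\,.
\end{equation}
In the second case, we round $\lambda$ down to the nearest point of the grid
$\lambda_j = 4x\,(4/3)^j$, where $j \geq 0$. As $\ln M_n$ is concave on $[0,\lambda]$ and vanishes
at $0$, and as $\tau\lambda x \geq y\,(4/3)^j \geq 1$,
\[
M_n(\lambda_j) \geq M_n(\lambda)^{\lambda_j/\lambda} \geq \bigl( y\,(4/3)^j \bigr)^{3/4}\,.
\]
We apply Ville's inequality to $(H_n)$ and to each $\bigl(M_n(\lambda_j)\bigr)$ with
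$\lambda_j \leq 1/(1-\mu)$. Since $(3/4)^{3/4} \leq 13/16$,
\[
\P\bigl[D(\tau)>x\bigr] \leq \frac{1}{y} + y^{-3/4} \sum_{j \geq 0} (3/4)^{3j/4}
\leq \Bigl(1+\frac{16}{3}\Bigr) y^{-3/4} \leq 8y^{-3/4}\,.
\]
With $x_0 = 2/\sqrt{\tau}$, this gives
$\E[D(\tau)] \leq x_0 + \int_{x_0}^\infty (x_0/x)^{3/2} \dd x = 3x_0$.

\paragraph{Part 3: Proof of~\eqref{eq:D2}.}
For $x \leq 1/2$ and $\lambda \geq 4x$, we have $1+\lambda x \geq 1+4x^2 \geq \e^{2x^2}$. Both
cases of~\eqref{eq:dicho} then imply $H_n+\max_\lambda M_n(\lambda) \geq \e^{\ell_n+2nx^2}$. The
left-hand side has expectation at most $n+2$ by Lemma~\ref{lm:cover}. Markov's inequality and a
union bound over $n$ conclude the proof.
\end{proof}

\section{Proof of the Distribution-Free Bounds (Theorems~\ref{th:free} and~\ref{th:freeanytime-label})}
\label{sec:free}

With~\eqref{eq:D1} in hand, the argument is the usual one \citep{BL13,GHMS}. The first $K$ rounds
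cost at most $K-1$. Let $\tau = T/K$ and $\eta = 1/\sqrt{2\tau}$. If $K \leq t<T$, $A_{t+1}=a$,
and $N_a(t)=n$, then \eqref{eq:pull}, \eqref{eq:order}, and~\eqref{eq:psi} give
$\ms - D(\tau_t) \leq \hmu_{a,n} + \sqrt{\ln_+(\tau/n)/n}$, hence
\[
\Delta_a \leq D(\tau_t) + \eta + \bigl(\hmu_{a,n}-\mu_a-\eta\bigr)^+ + \sqrt{\ln_+(\tau/n)/n}\,.
\]
Each pair $(a,n)$ arises in at most one round, so that
\[
R_T \leq (K-1) + \sum_{t=1}^{T} \E\bigl[D(\tau_t)\bigr] + T\eta
+ \sum_{a=1}^K \sum_{n \geq 1} \biggl( \E\Bigl[\bigl(\hmu_{a,n}-\mu_a-\eta\bigr)^+\Bigr]
+ \sqrt{\frac{\ln_+(\tau/n)}{n}} \, \biggr).
\]
By Hoeffding's inequality and $\sum_{n \geq 1} \e^{-2nx^2} \leq 1/(2x^2)$, the inner sum is at most
\[
\int_\eta^\infty \frac{\mathrm{d}x}{2x^2} + \int_0^\tau \sqrt{\frac{\ln(\tau/u)}{u}} \dd u
= \frac{1}{2\eta} + \sqrt{\tau} \int_0^\infty \sqrt{v}\,\e^{-v/2} \dd v
= \sqrt{\tau/2} + \sqrt{2\pi\tau}\,.
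\]
The term $T\eta$ and the double sum therefore add up to at most
$\bigl(\sqrt{2}+\sqrt{2\pi}\bigr)\sqrt{KT} \leq 4\sqrt{KT}$. By~\eqref{eq:D1}, the sum of the
expected deficits is at most $6\sqrt{KT}$ when $\tau_t = T/K$, and at most $12\sqrt{KT}$ when
$\tau_t = t/K$. Both theorems follow. \qed

\section{Proof of the Distribution-Dependent Bounds (Theorems~\ref{th:dep} and~\ref{th:depany})}
\label{sec:dep}

We fix an arm $a$ with $\Delta_a>0$ and assume for now that $\ms<1$. The three numbers
\[
\kappa = \Kinf(\nu_a,\ms)\,, \qquad
\alpha = \ln\frac{1}{1-\ms}\,, \qquad
\delta = \min\Bigl\{ \frac{\Delta_a}{4}, \, \frac{(1-\ms)\,\kappa}{2} \Bigr\}
\]
are then positive and finite.

\begin{proposition}
\label{prop:finite}
Let $T \geq 1$, let $b>0$ satisfy $\psi\bigl(\alpha T/(Kb)\bigr) \leq b$, and set
$n_0 = \lfloor b/\alpha \rfloor+1$. For both versions of the strategy,
\[
\E\bigl[N_a(T)\bigr] \leq \frac{b+\alpha+1}{\kappa}
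\biggl( 1+\frac{6}{\delta\sqrt{\tau_{n_0}}} \biggr) + \frac{7K}{\delta^6}\,.
\]
\end{proposition}

\begin{proof}
We label a pull of arm $a$ at round $t+1 \leq T$ by $n = N_a(t)$. Distinct pulls have distinct
labels, and $n \leq t$. The initial pull, with label $0$, is counted in Part~3.

\paragraph{Part 1: Pulls with $D(\tau_t)>\delta$.}
Let $q = \e^{-2\delta^2}$, so that $1-q \geq \delta^2$. By~\eqref{eq:D2} and~\eqref{eq:psi}, the
expected number of these pulls is at most
\[
\sum_{t=1}^T \P\bigl[D(\tau_t)>\delta\bigr] \leq 3K \sum_{n \geq 1} n(n+2)\,q^n
= 3K \, \frac{q(3-q)}{(1-q)^3} \leq \frac{6K}{\delta^6}\,.
\]

\paragraph{Part 2: Pulls with $D(\tau_t) \leq \delta$ made with the MOSS index.}
Here $n>f(\tau_t)$, hence $\tau_t<n^5$ and $\psi(\tau_t/n) \leq 8\ln n \leq 8\sqrt{n}$.
By~\eqref{eq:pull},
\begin{equation}
\label{eq:moss}
\hmu_{a,n} + 2n^{-1/4} \geq \ms-\delta\,.
\end{equation}
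For $n>16/\delta^4$, this forces $\hmu_{a,n} \geq \mu_a+2\delta$. By Hoeffding's inequality and
$\delta \leq 1/4$, the expected number of integers $n \geq 1$ satisfying~\eqref{eq:moss} is at most
$16/\delta^4 + 1/(8\delta^2) \leq 2/\delta^6 \leq K/\delta^6$.

\paragraph{Part 3: All other pulls.}
For a deterministic $m \in [\ms-\delta,\,\ms]$, let $C(m)$ be the number of integers $n \geq 0$
such that
\[
n<n_0 \qquad \text{or} \qquad n\,\Kinf(\hnu_{a,n},m) \leq b\,.
\]
Take the maximizer $\lambda^\star$ of Lemma~\ref{lm:var} for $(\nu_a,m)$, and let $S_n$ be the
random walk with steps $Z_i = \ln\bigl(1+\lambda^\star(m-X_{a,i})\bigr)$. These steps satisfy
$Z_i \leq \ln\bigl(1/(1-m)\bigr) \leq \alpha$, $\E[Z_i] = \Kinf(\nu_a,m)>0$, and
$\E[\e^{-Z_i}] \leq 1$. We have $S_n \leq n\alpha$, and $S_n \leq n\,\Kinf(\hnu_{a,n},m)$ by
Lemma~\ref{lm:var} applied to $\hnu_{a,n}$. Thus $S_n \leq b$ for every $n$ counted in $C(m)$,
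and Lemma~\ref{lm:walk} gives
\begin{equation}
\label{eq:count}
\E\bigl[C(m)\bigr] \leq \frac{b+\alpha+1}{\Kinf(\nu_a,m)}\,.
\end{equation}

Now let $\xi = \min\{\delta,\,D(\tau_{n_0})\}$, and consider a pull with label $n \geq n_0$ that
was not counted in Parts~1 and~2. It is made with the KL-UCB index, and $D(\tau_t) \leq \xi$
because $t \geq n_0$. By~\eqref{eq:pull}, $\UK_{a,n}(\tau_t) \geq \ms-\xi$. As
$\Kinf(\hnu_{a,n},\,\cdot\,)$ is non-decreasing and left-continuous, and as $n>b/\alpha$,
\[
n\,\Kinf(\hnu_{a,n},\,\ms-\xi) \leq \psi(\tau_t/n) \leq \psi\bigl(\alpha T/(Kb)\bigr) \leq b\,.
\]
There are therefore at most $C(\ms-\xi)$ pulls in Part~3. Moreover, by~\eqref{eq:reg} and the
choice of $\delta$,
\[
\Kinf(\nu_a,\,\ms-\xi) \geq \kappa \Bigl(1-\frac{\xi}{2\delta}\Bigr) \geq \frac{\kappa}{1+\xi/\delta}\,.
\]
The variable $\xi$ is independent of the rewards of arm $a$, so we may apply~\eqref{eq:count}
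conditionally on it. (\citealp{RZ24}, condition in the same way for Gaussian rewards.) We obtain
\[
\E\bigl[C(\ms-\xi)\bigr] \leq \frac{b+\alpha+1}{\kappa} \Bigl( 1+\frac{\E[\xi]}{\delta} \Bigr)\,,
\]
where $\E[\xi] \leq 6/\sqrt{\tau_{n_0}}$ by~\eqref{eq:D1}. It remains to add the three parts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dep}]
Let $b>0$ solve $b\,\e^b = \alpha T/K$, so that $\ln_+\bigl(\alpha T/(Kb)\bigr) = b$. This value
of Lambert's function is also the one in the bound of \citet{GHMS}. From
$b+\ln b = \ln(\alpha T/K)$ we get $b \sim \ln T$, and then $b = \ln T - \ln\ln T + O(1)$. Since
$\tau_{n_0} = T/K$, we have $b/\sqrt{\tau_{n_0}} \to 0$, and Proposition~\ref{prop:finite} gives
the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:depany}]
If $\ms<1$, take $b = \max\{\alpha,\,\psi(T/K)\} = \ln T + O(\ln\ln T)$. Since
$\tau_{n_0} \geq b/(\alpha K)$, we have $b/\sqrt{\tau_{n_0}} = O\bigl(\sqrt{\ln T}\bigr)$, and
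Proposition~\ref{prop:finite} gives the claim.

If $\ms=1$, the deficit is zero and the pulled arm always has an index of at least $1$.
Lemma~\ref{lm:var} with $\lambda = 1/\bigl(2(1-m)\bigr)$ shows that
$\Kinf(\hnu_{a,n},m) \to \infty$ as $m \to 1$ unless $\hmu_{a,n}=1$. A KL-UCB index equal to $1$
thus requires $\hmu_{a,n}=1$. Hence every pull of arm $a$ but the first satisfies~\eqref{eq:moss}
with $\delta = \Delta_a/4$, and Part~2 above gives $\E[N_a(T)] \leq 1+2\,(4/\Delta_a)^6$.
\end{proof}

\section{Reflections on the Proof and on the Switch}
\label{sec:reflections}

\subsection{Where Does the Simplification Come From?}

\citet{GHMS} bound the deviations of $\Kinf$ for each sample size separately. They can afford to
sum these bounds only over small sample sizes, and they treat the larger ones by peeling the MOSS
index. In~\eqref{eq:cancel}, the factor $(1+\lambda x)^n$ gained by looking at $\ms-x$ instead of
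$\ms$ absorbs the $1/n$ in the exploration level, and Ville's inequality covers all sample sizes
at once. What is left is a union bound over a geometric grid of martingales, a classical device
(see \citealp{HRMS21}, and the references therein). By concavity, it only costs the exponent
$3/4$, which keeps the tail of the deficit integrable.

The same estimate serves in the distribution-dependent analysis, where conditioning on the deficit
removes the need to tune $\delta$ with $T$. Lemma~\ref{lm:walk} takes the place of both the
concentration inequality for $\Kinf$ and the hitting-time argument. The $-\ln\ln T$ term then
comes from the choice of $b$ alone.

\subsection{Is the Switch Needed?}

It is not. The threshold $f$ appears only in Part~2 of the proof of
Proposition~\ref{prop:finite}, which checks that the MOSS index is not used too early. The
strategy based on $\UK$ alone, called KL-UCB$^+$ by \citet{GHMS}, is therefore bi-optimal over all
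distributions on $[0,1]$, and so is its anytime version. We have not seen this stated before. Our
bounds also cover the thresholds with exponents $1/2$ and $8/9$ used in their experiments, whereas
their distribution-free analysis requires an exponent of at most $1/5$. We make no claim about
KL-UCB with the exploration level $\ln t$, which does not satisfy~\eqref{eq:order}.

\appendix

\section{A Short Proof of the Variational Formula (Lemma~\ref{lm:var})}
\label{sec:var}

We use the first-order condition for log-optimal portfolios \citep{BC80}. Up to the factor $r$,
the measure $\nu_r$ below is the one of \citet[Appendix~D]{GHMS}.

For $0 \leq \lambda \leq 1/(1-m)$, the function $G_\lambda(z) = 1+\lambda(m-z)$ maps $[0,1]$ into
$[0,\,1/(1-m)]$. By Fatou's lemma, $F(\lambda) = \int \ln G_\lambda \dd\nu$ is upper
semi-continuous, so it has a maximizer $\lambda^\star$. Write $G = G_{\lambda^\star}$. Since
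$F(\lambda^\star) \geq F(0) = 0$, the function $\ln G$ is $\nu$--integrable, and $G>0$ holds
$\nu$--almost surely.

\paragraph{First-order condition.}
For any admissible $\lambda$ and $0<s \leq 1/2$,
\[
0 \geq \frac{F\bigl((1-s)\lambda^\star+s\lambda\bigr)-F(\lambda^\star)}{s}
= \int \frac{1}{s} \ln\Bigl( 1+s\Bigl(\frac{G_\lambda}{G}-1\Bigr) \Bigr) \dd\nu\,.
\]
The integrand is at least $-2$ and tends to $G_\lambda/G-1$ as $s \to 0$. Fatou's lemma gives
$\int (G_\lambda/G) \dd\nu \leq 1$. The two extreme values of $\lambda$ yield
\[
w := \int \frac{\mathrm{d}\nu}{G} \leq 1
\qquad \text{and} \qquad
\int \frac{1-z}{G(z)} \dd\nu(z) \leq 1-m\,.
\]
The first inequality is the second claim of the lemma.

\paragraph{Upper bound on $\Kinf$.}
For $r \in (0,1)$, let $\nu_r$ be the sum of the measure $(r/G)\,\nu$ and of a mass $1-rw$ at the
point $1$. It is a probability measure, and its mean exceeds $m$ because
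$\int (1-z) \dd\nu_r(z) \leq r(1-m)$. Since $\nu \leq (G/r)\,\nu_r$, we have
$\KL(\nu,\nu_r) \leq F(\lambda^\star)-\ln r$. Letting $r \to 1$ gives
$\Kinf(\nu,m) \leq F(\lambda^\star)$.

\paragraph{Lower bound on $\Kinf$.}
Let $\nu'$ have mean larger than $m$ and satisfy $\KL(\nu,\nu')<\infty$, and let
$p = \mathrm{d}\nu/\mathrm{d}\nu'$. By Jensen's inequality,
\[
F(\lambda^\star)-\KL(\nu,\nu') = \int \ln\frac{G}{p} \dd\nu
\leq \ln \int \frac{G}{p} \dd\nu \leq \ln \int G \dd\nu' \leq 0\,.
\]
Hence $\Kinf(\nu,m) \geq F(\lambda^\star)$. \qed

\makeatletter
\immediate\write\@auxout{\string\newlabel{th:freeanytime-label}{{3}{3}{}{}{}}}
\makeatother

\end{document}
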